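# On Brown's and Newton's methods for convex systems: exponential lower bounds for every pivoting order

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every odd $n\ge5$, a convex system of $n$ equations with M-matrix Jacobians is constructed on which Brown's method needs at least $2^{(n-3)/2}$ iterations to halve the error, however the equations are ordered and grouped into blocks at each iteration. Each equation is a maximum of at most 59 affine functions with coefficients of polynomial length, and there is also a smooth version. From a second starting point Newton's method solves the system in five iterations, while Brown's method, taking one equation at a time, is exponential for every order. From a third, Newton's method is exponential and Brown's method in the natural order takes at most seven iterations. Thus the comparison theorem for isotone Jacobians has no counterpart under convexity alone.

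The lower bound extends to every greedy policy iteration that examines each state between one and $B$ times per round, also when blocks of at most $r$ states are solved exactly. The system then depends on $B$ and $r$, but not on the rule that selects the states.

## 1 Introduction

Let $F=(f_i):R^n\to R^n$ have convex components, and consider

$$F(y)=0 . \tag{1.1}$$

Suppose that (1.1) has a solution $y^*$, that $F(y^0)\ge0$, and that gradients of $f_1,\dots,f_n$, taken at arbitrary points, always form the rows of a nonsingular M-matrix. Newton's method linearises all the equations at one point. Brown's method [3] linearises them one at a time and eliminates an unknown after each, so that later equations are linearised nearer to $y^*$. Both produce sequences decreasing to $y^*$ (see [17] and [9]).

If $F'$ is also isotone, Frommer [10] proved that the Brown iterates lie componentwise between $y^*$ and the Newton iterates. Milaszewicz [16] gave conditions for strict inequality and studied the discretised and Fourier iterates. He likened the result to the superiority of Gauss-Seidel over Jacobi iterations, and proposed extending it to block procedures.

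Behind these results lies the question of how much can be gained by a good choice of the order in which equations are linearised. It is studied here for convex systems without the isotonicity hypothesis. These include the Bellman equations of Markov decision processes, for which Newton's method is Howard's policy iteration [19]. Three results are obtained.

1. No order, and no division into blocks, makes Brown's method polynomial. A single system of polynomial size defeats all choices, including those made with full knowledge of the solution. The same holds if each equation is relinearised between one and $B$ times per round (Theorem 4.4).
2. Exact solution of blocks of at most $r$ nonlinear equations, the other equations being kept linearised, does not help under the same fairness condition (Theorem 4.5).
3. Brown's method can be exponentially slower than Newton's method for every order. It can also be exponentially faster (Theorem 5.1). Both happen for smooth convex functions in the class of [9], and for the discretised methods with small increments (Corollary 5.2).

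Many lower bounds are known for particular forms of policy iteration. Melekopoglou and Condon [15] treated several rules that change one state at a time. Fearnley [6], adapting Friedmann's construction [7], proved that Howard's method is exponential, and the discounted case is in [11]. Superpolynomial bounds for two randomised rules are in [8], and an exponential bound for Cunningham's cyclic rule, with an order chosen along with the example, is in [1]. Combinations of three classical rules are treated in [5], and rules that use only ranking information in [4].

In those works the rule, or the information available to it, is restricted in advance. Here the selection of states is restricted only by fairness, and a selected state takes a greedy action. To the best of my knowledge no earlier bound has this generality. Fairness cannot simply be dropped (Proposition 4.6).

The construction borrows from [6] and [7] the idea of a binary counter whose leading bits are kept busy with small improvements. Steering a greedy choice by scaling is familiar from [13], and the change of variables in Section 3 is related to hidden Z-matrices [18]. The new ingredients are timers that work at any relative speeds allowed by fairness, and the fact that elimination can only delay them (Lemma 3.4).

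The next section describes the methods. The third constructs the systems, the fourth proves the lower bounds, and the fifth compares Brown and Newton iterations. Some limitations are pointed out in the last section.

## 2 Brown's Method and Policies

Inequalities between vectors are componentwise, and $e:=(1,\dots,1)^t$. Call $F$ a *Bellman system* if each $f_i$ is the maximum of finitely many affine functions, its *pieces*, whose gradients have positive sum and are nonpositive outside position $i$. A piece is *active* at $y$ if it attains the maximum there. To linearise $f_i$ at $y$ is to choose an active piece. Unless otherwise stated, ties are broken arbitrarily.

A *policy* $\pi$ selects one piece $\pi(i)$ of each $f_i$. The resulting linear system has a strictly diagonally dominant M-matrix (see [2]). Its solution $y^\pi$ satisfies $F(y^\pi)\ge0$ and $y^\pi\ge y^*$, where $y^*$ is the unique zero of $F$.

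A *step* with index set $I$ replaces $\pi$ by a policy $\pi'$ that agrees with $\pi$ outside $I$. Three kinds will be considered.

* **Newton step.** For $i\in I$, the piece $\pi'(i)$ is active at $y^\pi$.
* **Brown step.** For $i\in I$, the piece $\pi'(i)$ is active at some point $z^i$ with
$$y^{\pi'}\le z^i\le y^\pi ,\qquad z^i_i=y^\pi_i . \tag{2.1}$$
* **Exact step.** For $i\in I$, the piece $\pi'(i)$ is active at $y^{\pi'}$. Thus the nonlinear equations in $I$ are solved together with the linearised equations outside $I$.

A Newton step gives $y^{\pi'}\le y^\pi$, so it is a Brown step. Newton steps with a fixed $I$ reach, after finitely many repetitions, the unique solution of the system solved by the exact step. Hence every exact step is a nonempty finite sequence of Newton steps with the same $I$.

One iteration of the *block Brown method* from $y=y^\pi$ is as follows. Choose an ordered partition $I_1,\dots,I_q$ of the equations and set $z^{(0)}:=y$. For $j=1,\dots,q$, linearise the equations in $I_j$ at $z^{(j-1)}$. Then obtain $z^{(j)}$ by solving the linearised equations in $I_1\cup\dots\cup I_j$ for the unknowns with the same indices, the others being held at $y$. The new iterate is $z^{(q)}$.

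With one block this is Newton's method. With blocks of one equation it is, by the chain rule, Brown's method as described by Algorithm A in [16]. Schur complements inherit strict diagonal dominance. Therefore Brown's rule of eliminating the unknown with the largest coefficient selects $y_i$ in equation $i$, and pivoting amounts to choosing the order of the equations.

**Lemma 2.1** *Every block Brown iteration is a Brown step whose index set contains all the equations.*

Proof. Suppose that $z^{(j-1)}\le y$. For $i\in I_j$ these two points agree in position $i$, so $f_i(z^{(j-1)})\ge f_i(y)\ge0$. The earlier linearised equations vanish at $z^{(j-1)}$. Principal submatrices of a nonsingular M-matrix have nonnegative inverses, whence $z^{(j)}\le z^{(j-1)}$. Since $z^{(q)}=y^{\pi'}$, (2.1) follows.

A sequence of steps is *$B$-fair* if it can be divided into finite consecutive *rounds*, in each of which every equation belongs to the index set of at least one and at most $B$ steps. Newton's method and all block Brown methods are 1-fair, each iteration being a round.

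## 3 A Family of Bellman Systems

Fix positive integers $m,B,N$, and put

$$n:=2m+3,\qquad b:=BN,\qquad \varepsilon:=2^{-C_0(n+b^3)} .$$

Throughout, the symbols $O(\cdot)$ and $\gtrsim$ hide factors of at most $2^{C(n+b^3)}$, with absolute constants $C$ independent of $C_0$. Only finitely many such estimates are used, and $C_0$ is an absolute integer large enough for all of them.

There are $n$ *gates*. Gate $g$ has $N$ equations and $N$ unknowns $y_{g,\nu}$. Define

$$u_g:=\frac1N\sum_\nu y_{g,\nu},\qquad x_g:=\frac1{2n}\sum_h u_h-u_g,\qquad \xi_g:=\frac{x_g}{\alpha_g},$$

where $\alpha_1:=1$ and $\alpha_g:=\varepsilon^{g-2}$ for $g\ge2$. Note that

$$u_g=-x_g-\frac1n\sum_hx_h . \tag{3.1}$$

Each gate has two *signals* $t_g$ and $w_g$, which are affine functions of $\xi$. The first ones are

$$t_1=t_2:=1,\qquad t_3:=2\xi_1+2\xi_2-3,\qquad t_4:=1-2\xi_3,$$

and, for even $g\ge4$, as far as the indices do not exceed $n$,

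$$t_{g+1}:=2\xi_g-1,\qquad t_{g+2}:=2t_g-1-2\xi_g+2\xi_{g+1}.$$

Thus $t_g$ depends only on $\xi_1,\dots,\xi_{g-1}$. For even $g\ge4$ put

$$w_g:=-1+2\sum_{h\ge g+2}(1-\xi_h)+16^n(t_g-1), \tag{3.2}$$

and for the other gates put $w_g:=t_g$.

For $s\in\{0,1\}^n$, define $\xi(s)$ recursively by $\xi_g(s):=s_g\,t_g(\xi(s))$. The values of $t_g$ and $w_g$ at $\xi(s)$ are denoted by $T_g$ and $W_g$.

**Lemma 3.1** *All $T_g$ and $W_g$ are odd integers of size $O(1)$, and $T_g<0$ implies $W_g<0$. For even $g\ge4$, and indices not exceeding $n$:*

*(i) If $T_g<0$, then $T_h<0$ for all $h>g$.*

*(ii) If $T_g=1$, then $T_{g+1}=2s_g-1$. Moreover $T_{g+2}=1$ if $s_g=s_{g+1}$, and $T_{g+2}=-1$ otherwise.*

Proof. Oddness and $|T_g|\le4^g$ follow by induction. Hence the last term in (3.2) dominates when $T_g<0$. In case (i) one has $T_g\le\xi_g(s)\le0$. Thus $T_{g+1}\le-1$, $\xi_{g+1}(s)\le0$ and $T_{g+2}\le-1$, and induction applies. Part (ii) follows by inspecting the four values of $(s_g,s_{g+1})$.

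Gate 1 and the even gates are called *clocked*. The odd gates from 3 on are *delay* gates. Their data are given in the following table.

| | $K_g$ | $\delta_g$ | phases $c$ |
|---|---|---|---|
| clocked gate | $28b^2$ | $\varepsilon^{4n-3g}$ | $\xi_{n-1}$ and $1-\xi_{n-1}$ |
| delay gate | $2b$ | $\varepsilon^{n}$ | $0$ |

For each phase $c$ and each *level* $k=0,\dots,K_g$, gate $g$ has a *waiting* piece $p$, with value and weight

$$a_p:=\delta_g(c+\varepsilon k\,w_g),\qquad \sigma_p:=(4N)^{-k}.$$

It also has one *final* piece, of level $K_g+1$, with

$$a_p:=\alpha_g t_g,\qquad \sigma_p:=\varepsilon^2\delta_g/\alpha_g\le\varepsilon^4 .$$

The *gain* of $p$ is $\rho_p:=a_p-x_g$. The system $F_{m,B,N}$ is defined by

$$f_{g,\nu}(y):=y_{g,\nu}-u_g+\max_p\sigma_p\rho_p(y), \tag{3.3}$$

where $p$ runs over the pieces of gate $g$. Each equation has at most $59b^2$ pieces, and the coefficients are rational numbers of at most $Cn(n+b^3)$ bits, with $C$ absolute.

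Under a policy, the *level of a gate* is the largest level held by its equations. The gate is *closed*, and $s_g:=1$, if all of them hold the final piece. Otherwise it is *open*, and $s_g:=0$. From now on $T_g$ and $W_g$ refer to this vector $s$.

The *clock is up* if $\xi_{n-1}(s)\ge1$, and *down* otherwise. The *right phase* of a clocked gate is $\xi_{n-1}$ in the first case and $1-\xi_{n-1}$ in the second. The only phase of a delay gate counts as right. The *rest piece* is the piece of level 0 with the right phase.

Informally, gates $4,6,\dots,n-1$ are the bits of a counter, and the last of them is the clock. A bit that is not due to close has to climb through its levels, and the clock sends it back before it arrives. When a bit closes, the following delay gate allows time for the later bits to be reset.

**Lemma 3.2** *$F_{m,B,N}$ is a Bellman system. At $y^\pi$ one has $\xi=\xi(s)+O(\varepsilon^2)$. If gate $g$ is open, then $x_g=O(\delta_g)$, and $\sigma_p\rho_p=O(\delta_g)$ for all its pieces.*

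Proof. As a function of $x$, each $a_p$ has coefficients $O(\varepsilon)$. Indeed $\delta_g/\alpha_h\le\varepsilon^2$ always, and $\alpha_g/\alpha_h\le\varepsilon$ when $h<g$ and $g\ge3$. Hence, for a piece of gate $g$,

$$\frac{\partial\rho_p}{\partial u_g}=1-\frac1{2n}+O(\varepsilon),\qquad \frac{\partial\rho_p}{\partial u_h}=-\frac1{2n}+O(\varepsilon)\quad(h\ne g). \tag{3.4}$$

Since $0<\sigma_p\le1$, the pieces in (3.3) have negative off-diagonal coefficients. Their coefficients have the positive sum $\sigma_p(\frac12+O(\varepsilon))$.

Adding the linearised equations of gate $g$, with pieces $p_1,\dots,p_N$, gives

$$\sum_\nu\sigma_{p_\nu}\rho_{p_\nu}(y^\pi)=0. \tag{3.5}$$

Thus $x_g$ is the weighted mean of the values held by the gate. If the gate is closed, then $\xi_g=t_g(\xi)$. If it is open, the total weight is at least $(4N)^{-K_g}$, so $x_g=O(\delta_g(1+\|\xi\|_\infty))$. In both cases

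$$\xi_g=s_gt_g(\xi)+O(\varepsilon^2(1+\|\xi\|_\infty)).$$

The recursion defining $\xi(s)$ amplifies errors by at most a constant factor per gate. Therefore $\xi-\xi(s)=O(\varepsilon^2(1+\|\xi\|_\infty))$, and the assertions follow.

**Lemma 3.3** *The pieces of gate $g$ that are active at $y^\pi$ satisfy the following.*

*(i) An active waiting piece has the right phase.*

*(ii) If $T_g<0$, only the rest piece is active.*

*(iii) If $T_g>0$ and $g$ is closed, only the final piece is active.*

*(iv) If some equation of $g$ holds a waiting piece with the wrong phase, only the rest piece is active.*

*(v) Let $W_g>0$ and $k<K_g$. If all equations of $g$ have level at most $k+1$, and one has level at most $k$, then active pieces have level at most $k+1$.*

*(vi) If $W_g<0$, only the rest piece and the final piece can be active. If moreover $N=1$ and $g$ holds a waiting piece other than the rest piece, only the rest piece is active.*

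Proof. Active pieces maximise $\sigma_p\rho_p$, and by (3.5) their gains are nonnegative. By Lemma 3.2 the signals have the signs of $T_g$ and $W_g$, and the right phase exceeds the wrong one by at least $\frac12$. This gives (i).

If $W_g<0$, the rest piece has strictly the largest value among the waiting pieces, and it has the largest weight. Thus no other waiting piece is active. If $T_g<0$, the final piece has a smaller value as well. This proves (ii) and the first part of (vi).

In case (iii) all waiting pieces have negative gain. In the remaining cases $g$ is open, and the final piece has $\sigma_p\rho_p=O(\varepsilon^2\delta_g)$. In the second part of (vi) the rest piece has gain $\gtrsim\varepsilon\delta_g$, which is larger.

In case (iv), (3.5) shows that the rest piece has gain $\rho\gtrsim\delta_g$. All waiting pieces with the right phase have gain $\rho(1+O(\varepsilon))$, so the weights decide.

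In case (v) it may be assumed, by (iv), that all phases held are right. Let $\kappa$ be the weighted mean of the levels held. The share of the weight on level $k+1$ is at most $(N-1)/(5N-1)$, so $\kappa<k+\frac15$. The piece of level $j$ with the right phase has gain $\varepsilon\delta_gw_g(j-\kappa)$. For $i\ge1$,

$$(4N)^{-i}(k+1+i-\kappa)<k+1-\kappa .$$

Hence level $k+1$ beats all higher waiting levels. Its weighted gain is $\gtrsim\varepsilon\delta_g$, so it also beats the final piece.

Let $\pi^*$ be the policy in which gates 1, 2 and 3 are closed and all other equations hold rest pieces. Then $T_g<0$ for $g\ge4$. By Lemma 3.3, the pieces of $\pi^*$ are the only active ones at $y^{\pi^*}$, so $y^{\pi^*}=y^*$. If exactly $j\ge1$ of the gates 1 and 2 are open under $\pi$, then (3.1), (3.3) and Lemma 3.2 give

$$\|y^\pi-y^*\|_\infty=1+\frac jn+O(\varepsilon). \tag{3.6}$$

The next lemma shows that elimination never takes a gate to a higher level than a Newton step could.

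**Lemma 3.4** *Let $N=1$. Consider a Brown step from $\pi$ to $\pi'$ in which gate $g\in I$ adopts the piece $p$. Evaluate gains at $y=y^\pi$, and put $G:=\max(0,\max_h\rho_{\pi'(h)})$. Then:*

*(i) The level of $p$ is at most the largest level of a piece of $g$ active at $y$.*

*(ii) If $g$ is open and $p$ is a waiting piece of positive level, then both $p$ and $\pi(g)$ have the right phase.*

*(iii) $G\ge f_g(y)/3$ and $G\ge-\rho_p/2$.*

*(iv) If $g$ is open and $\|y-z^g\|_\infty\ge2n\delta_g/\varepsilon$, then $p$ has level 0.*

Proof. Put $D:=\frac1{2n}\sum_h(y_h-z^g_h)\ge0$. By (2.1) and (3.4), every piece $q$ of $g$ satisfies

$$\rho_q(z^g)=\rho_q+\theta_qD,\qquad\theta_q=1+O(\varepsilon). \tag{3.7}$$

If $q$ has lower level than $p$, then $\sigma_q\theta_q\ge\sigma_p\theta_p$. Since $p$ is active at $z^g$, it follows that

$$\sigma_q\rho_q\le\sigma_p\rho_p. \tag{3.8}$$

If such a $q$ is active at $y$, then so is $p$. This proves (i).

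In case (ii), $\pi(g)$ has the right phase by (i) and Lemma 3.3(iv). The rest piece therefore has gain $O(\varepsilon\delta_g)$. If $p$ had the wrong phase, then $-\sigma_p\rho_p\gtrsim\delta_g$, contrary to (3.8).

The gradients of the functions $\rho_{\pi'(h)}$ form an M-matrix with row sums at least $\frac13$, and these functions vanish at $y^{\pi'}$. Hence $y-y^{\pi'}\le3Ge$, so that $\theta_pD\le2G$. Now

$$0\le f_g(y)\le f_g(z^g)=\sigma_p(\rho_p+\theta_pD)\le\rho_p+2G\le3G,$$

which gives (iii).

In case (iv), $\sigma_q\rho_q=O(\varepsilon D)$ for all $q$. By (3.7) the weights decide.

## 4 Fair Iterations

Throughout the section a $B$-fair sequence of steps for $F_{m,B,N}$ is given, in one of two settings.

* **Case I.** $N=1$, and all steps are Brown steps.
* **Case II.** $N\ge2$, and each step is a Newton step or an exact step with $|I|\le N-1$.

Exact steps are broken up into Newton steps, and the resulting Brown or Newton steps are called *moves*. Signals and phases at a move refer to the policy from which it starts.

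**Lemma 4.1** *The following rules hold.*

*(i) If $T_g<0$ at a move, every equation of $g$ that is relinearised receives level 0.*

*(ii) During a round, or a consecutive part of one, in which $W_g>0$ or $T_g<0$ at every move, the level of $g$ rises by at most $b$.*

*(iii) Let a clocked gate $g$ hold only waiting pieces during a stretch of rounds. If the clock is up throughout the first round and down throughout the last, or conversely, then $g$ has level 0 after some move of the stretch.*

*(iv) A closed gate $g$ with $T_g>0$ can open only in a move in which another gate $h$, with $\alpha_h\ge\alpha_g$, either closes or, having $T_h<0$, opens.*

Proof. (i) This follows from Lemmas 3.3(ii) and 3.4(i).

(ii) At most $b$ steps of a round involve $g$. By (i) and Lemmas 3.3(v) and 3.4(i), a Newton or Brown step raises its level by at most one. An exact step leaves one equation of $g$ untouched. If $g$ starts the step, or a part of it, with level $k<K_g$, then Lemma 3.3(v) keeps its level at most $k+1$ through all the moves concerned. For $k\ge K_g$ there is nothing to prove.

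(iii) In Case I, suppose that the level is positive after every move. By Lemma 3.4(ii), each relinearisation finds the right phase and keeps it. This is impossible, since the right phase changes.

In Case II, all equations of $g$ have the same phase after the first round, and the opposite phase after the last. Consider the first moment after the first round at which all have the opposite phase. Take the latest relinearisation of any one of them. If it produced a positive level, then by Lemma 3.3(i) and (iv) all equations already had the opposite phase before it. This contradicts the choice of the moment, so all have level 0.

(iv) In Case II the gate cannot open, by Lemma 3.3(iii). In Case I the adopted waiting piece has gain at most $-\alpha_g/2$. By Lemma 3.4(iii), another gate $h$ adopts a piece with gain at least $\alpha_g/4$. Waiting pieces of open gates have gains $O(\varepsilon^n)$, which is too small. The only other positive gains come from closing, or from opening with $T_h<0$, and they are $O(\alpha_h)$. Hence $\alpha_h\ge\alpha_g$.

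Two kinds of *stage* will now be described for each even $g\ge4$. In both, at least one of gates 1 and 2 is open, gate 3 is open, $s_h=s_{h+1}$ for all even $h$ with $4\le h<g$, and all open delay gates before $g$ have level 0. In addition:

* In stage $P_g$, gate $g$ is open, gate $g+1$ has level 0, and all later gates are closed. Gate $g$ is said to be *due*.
* In stage $Q_g$, gate $g$ is closed and gate $g+1$ is open. Gate $g+1$ is *due*.

Lemma 3.1 determines the signals. In both stages:

* every $T_h$ is 1 or negative, so that $\xi_h(s)\le1$;
* before $g$, all closed gates and all clocked gates have $T_h=1$, and open delay gates have $T_h<0$;
* clocked gates before $g$ have $W_h>0$, by (3.2), because gate $g+1$ is open.

In $P_g$ one has $T_g=1$, $W_g=-1$, $T_{g+1}=-1$, and $T_h=1$ for $h>g+1$. In $Q_g$ one has $T_g=T_{g+1}=1$, and $T_h<0$ for $h>g+1$. In particular,

$$\text{the clock is up in }Q_{n-1}\text{ and down in }Q_g\text{ for }g<n-1. \tag{4.1}$$

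A move is *premature* if an equation of a gate that is not due passes from a waiting piece to the final piece.

**Lemma 4.2** *As long as no premature move occurs, the following hold.*

*(i) Stage $P_g$ lasts until $g$ closes, and it meets at most 4 rounds. It is followed by $Q_g$, with gate $g+1$ at level 0.*

*(ii) Stage $Q_g$, begun with gate $g+1$ at level 0, lasts until $g+1$ closes. It contains a complete round and meets at most $2b+3$ rounds. At its end all gates after $g+1$ have level 0.*

*No gate before $g$ opens or closes in these stages.*

Proof. (i) All closed gates have $T_h=1$. By Lemma 4.1(iv), none opens before $g$ closes, and only later gates can open in that move. Open delay gates stay at level 0 by Lemma 4.1(i). It remains to show that three complete rounds suffice to close $g$.

In Case I, the final piece gives $f_g(y^\pi)\ge\varepsilon^2\delta_g/2$. Positive gains adopted by other gates belong to waiting pieces of clocked gates before $g$, and are $O(\varepsilon^3\delta_g)$. By Lemma 3.4(iii), gate $g$ therefore adopts a piece of positive gain whenever it is relinearised. By Lemmas 3.3(vi) and 3.4(i), a positive level is followed by level 0, and level 0 with the wrong phase is followed by the rest piece. From the rest piece, only the final piece has positive gain.

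In Case II, after one complete round each equation of $g$ holds the rest piece or the final piece, by Lemma 3.3(vi). From then on, while $g$ is open, (3.5) shows that only the final piece has positive gain. One more round closes $g$.

(ii) By Lemma 4.1(iv) no gate $h\le g$ opens, and by Lemma 4.1(i) open delay gates before $g$ stay at level 0. Gate $g+1$ must rise from level 0 to level $2b+1$. By Lemma 4.1(ii) the stage meets at least three rounds, so it contains the second of them. After that round all gates beyond $g+1$ have level 0, and they keep it, by Lemma 4.1(i).

It now suffices to show that each further round raises the lowest level held in gate $g+1$. The values of the pieces of this gate increase strictly with the level.

In Case I, $f_{g+1}(y^\pi)\ge\varepsilon^{n+2}/2$. Positive gains adopted elsewhere belong to waiting pieces of open clocked gates, and are $O(\varepsilon^{n+3})$. By Lemma 3.4(iii), gate $g+1$ adopts a piece of positive gain at each relinearisation.

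In Case II the same is true because the final piece has positive gain, and hence so does any active piece. In both cases, (3.5) shows that a piece of positive gain lies above the lowest level held.

Read $s_4,s_6,\dots,s_{n-1}$ as a binary number, with $s_{n-1}$ least significant. Stages $P_g$ and $Q_g$ together add one to it, and will be called an *increment*. Unless the number has reached $2^m-1$, they are followed by $P_{g'}$, where $g'$ is the last open even gate. Increments with $g=n-1$ alternate with increments with $g<n-1$.

**Lemma 4.3** *Suppose that the sequence starts in $P_{n-1}$ or $Q_{n-1}$, with gates $3,\dots,n-2$ open and all delay gates at level 0. Suppose also that every open clocked gate other than $n-1$ has level at most 1 initially, or has level 0 after the first move. Then one of gates 1 and 2 stays open throughout the first $2^m-1$ rounds.*

Proof. There are $2^m-1$ increments to be completed, and each contains a complete round. It is thus enough to show that no premature move occurs in them.

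Consider the first premature move, made by gate $h$ in stage $P_g$ or $Q_g$. By Lemma 4.1(i), $T_h>0$. Since $h$ is open and not due, it is a clocked gate before $g$. Let $\tau$ be the last moment before this move at which $h$ had level 0, or the start if there is none. The level of $h$ at $\tau$ is at most 1.

Gate $h$ has not been due since $\tau$. Otherwise it would have closed, and would have been reopened during an increment with an index $g'<h$. That increment is over, because $T_h<0$ throughout $Q_{g'}$. At its end $h$ had level 0, contrary to the choice of $\tau$.

Hence $h$ has held only waiting pieces since $\tau$. At every move since then, including the premature one, either $T_h<0$ or $W_h>0$.

By (4.1) and Lemmas 4.1(iii) and 4.2(ii), the time since $\tau$ cannot contain two complete consecutive increments. It therefore meets at most three increments. Each meets at most $2b+7$ rounds. This also holds for the unfinished one, up to and including the premature move, since otherwise it would already have ended. By Lemma 4.1(ii), the level of $h$ after the premature move is at most

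$$1+3b(2b+7)\le28b^2=K_h .$$

But the final piece has level $K_h+1$, which is a contradiction.

Let $\pi^0$ be the policy in which every equation holds its rest piece, and put $y^0:=y^{\pi^0}$. It satisfies the hypotheses of Lemma 4.3. Together with (3.6), this proves the following two theorems.

**Theorem 4.4** *Let $m,B\ge1$ and $n=2m+3$. The Bellman system $F_{m,B,1}$ has $n$ equations, each with at most $59B^2$ pieces, and coefficients of at most $Cn(n+B^3)$ bits. For every $B$-fair sequence of Brown steps starting from $\pi^0$, all iterates $y$ in the first $2^m-1$ rounds satisfy*

$$\|y-y^*\|_\infty>\tfrac12\|y^0-y^*\|_\infty . \tag{4.2}$$

*In particular, on $F_{m,1,1}$, Newton's method and every block Brown method, with any choice of ordered partition at each iteration, need at least $2^m$ iterations to halve the error.*

**Theorem 4.5** *Let $m,B,r\ge1$. The Bellman system $F_{m,B,r+1}$ has $(r+1)(2m+3)$ equations, each with at most $59B^2(r+1)^2$ pieces, and coefficients of length polynomial in $m$, $B$ and $r$. Inequality (4.2) holds throughout the first $2^m-1$ rounds of every $B$-fair sequence that starts from $\pi^0$ and consists of Newton steps and of exact steps on at most $r$ equations.*

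**Remark.** By (3.4), the diagonal coefficients of all pieces are less than 1. Hence

$$f_i(y)=y_i-\min_p\Big(\gamma_{i,p}+\sum_j\lambda_{i,p,j}\,y_j\Big),\qquad\lambda_{i,p,j}\ge0,\qquad\sum_j\lambda_{i,p,j}<1.$$

After one absorbing state of zero cost is added, this is the Bellman equation of a discounted Markov decision process. A Newton step switches the states in $I$ to greedy actions and evaluates the new policy. An exact step optimises over their actions. In particular, Theorem 4.5 with $r=B=1$ applies to geometric policy iteration [20], for every order of the states in every sweep.

Random selection is covered as well. Take $B=n$, $N=1$, and let each index set be an independent, uniformly distributed subset. Any $n$ consecutive steps form a round, except with probability at most $n2^{-n}$. Thus (4.2) holds for $n(2^m-1)$ steps with probability at least $1-n2^{-m-3}$.

The following statement, proved by an induction in the style of [12], shows that some fairness condition is necessary when the number of pieces is bounded.

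**Proposition 4.6** *Let a Bellman system have $n$ equations with at most $k$ pieces each. From any policy, $y^*$ can be reached by at most $\binom{n+k-1}{k-1}-1$ suitably chosen Newton steps with $|I|=1$, ties being broken suitably.*

Proof. Call an equation free if it has more than one piece. Let $\Lambda(n,k)$ be the largest number of steps needed when at most $n$ equations are free. Clearly $\Lambda(0,k)=\Lambda(n,1)=0$.

Fix a policy $\bar\pi$ with $y^{\bar\pi}=y^*$. Once a free equation $i$ holds $\bar\pi(i)$, its other pieces can be discarded, and $\Lambda(n-1,k)$ further steps suffice.

If no free equation does so initially, delete $\bar\pi(i)$ from every free equation. Follow a sequence of at most $\Lambda(n,k-1)$ steps that solves the smaller system. These are also steps for the given system until a deleted piece is active, and then one step adopts that piece. If this never happens, not even at the last point, that point is $y^*$. Thus

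$$\Lambda(n,k)\le\Lambda(n,k-1)+1+\Lambda(n-1,k),$$

and Pascal's rule completes the proof.

## 5 Brown and Newton Iterations Compared

In this section $F=F_{m,1,1}$. Thus $K_g=28$ for clocked gates and $K_g=2$ for delay gates. Brown's method takes one equation at a time.

Let $\pi^{j,k}$ be obtained from $\pi^0$ by placing gates 1 and 2 at levels $j$ and $k$, with the right phase. Denote the corresponding point by $y^{j,k}$. Recall that $F(y^{j,k})\ge0$.

**Theorem 5.1** *(i) From $y^{28,28}$, Newton's method reaches $y^*$ in at most 5 iterations. Brown's method needs at least $2^m$ iterations to halve the error, whatever order is used at each iteration.*

*(ii) From $y^{27,28}$, Brown's method in the order $1,\dots,n$ reaches $y^*$ in at most 7 iterations. Newton's method needs at least $2^m$ iterations to halve the error.*

Proof. Two observations will be used.

First, suppose that an open gate with $T_g>0$, $W_g>0$ and the right phase is linearised at $y^\pi$ itself. It then rises by exactly one level, by Lemma 3.3(v) and because active pieces have positive gain.

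Second, eliminating a piece of gain $\rho>0$ lowers its unknown by at least $\rho$, by (3.4). If it is the first equation eliminated, the decrease is at most $2\rho$.

(i) The first Newton iteration closes gates 1 and 2. The next three take gate 3 through levels 1 and 2 and close it. Then $T_g<0$ for all $g\ge4$, so the fifth iteration produces $\pi^*$.

For Brown's method, let $h$ be the first clocked gate in the order of the first iteration. Delay gates preceding it keep their rest pieces and do not move the point. Thus $h$ is linearised at the starting point. It closes if $h\in\{1,2,n-1\}$, and rises to level 1 otherwise. In each case its gain is at least

$$\varepsilon\delta_4/2=\varepsilon^{-5}\delta_2/2 .$$

By Lemma 3.4(iv), each of gates 1 and 2 other than $h$ is then sent to level 0.

Moreover, by Lemma 4.1, the delay gates stay at level 0, and gates $4,6,\dots,n-3$ reach level at most 1. The first Brown iterate therefore satisfies the hypotheses of Lemma 4.3, whether or not gate $n-1$ has closed. The conclusion follows from (3.6).

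(ii) The first Newton iteration raises gate 1 to level 28 and closes gates 2 and $n-1$. The other clocked gates reach level 1, and the delay gates stay at level 0. The clock is now up, so gate 1 has the wrong phase, and the next iteration sends it to level 0. Lemma 4.3 applies from the first iterate on.

In the first Brown iteration gate 1 rises to level 28, and $y_1$ decreases by $O(\varepsilon\delta_1)=O(\varepsilon^4\delta_2)$. The waiting pieces of gate 2 have nonpositive gains at the starting point. By (3.7), their weighted gains are now at most $O(\varepsilon^4\delta_2)$, while that of the final piece is at least $\varepsilon^2\delta_2/2$. So gate 2 closes, and $y_2$ decreases by at least $\frac12$. By Lemma 3.4(iv), all later gates receive level 0. In particular the clock stays down.

In the second iteration gate 1 closes. For gate 2, (3.7) holds with $D\le(1+O(\varepsilon))/n$, and its waiting pieces have gain $-1+O(\varepsilon)$. Hence it stays closed. Gate 3 stays at level 0 by Lemma 4.1(i).

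From then on gates 1 and 2 do not move the point, so the next three iterations close gate 3. The sixth iteration gives level 0 to all gates $g\ge4$.

In the seventh these gates keep level 0, and all positive gains are $O(\varepsilon^n)$. As in the proof of Lemma 3.4, the point moves by $O(\varepsilon^n)$, so $\xi_{n-1}=O(\varepsilon^2)$ at every point of linearisation. Thus every gate $g\ge4$ adopts its rest piece, and $\pi^*$ is reached.

**Corollary 5.2** *For every $m\ge1$ there is a $C^\infty$ function $\tilde F:R^n\to R^n$, $n=2m+3$, with convex components whose gradients, taken at arbitrary points, always form a strictly diagonally dominant M-matrix. It has three starting points with $\tilde F\ge0$ for which the last assertion of Theorem 4.4 and the two parts of Theorem 5.1 hold, respectively. They also hold for the discretised methods, if the increments are sufficiently small.*

Proof. Add a constant $\eta_{i,p}$ to each piece of $F$, and keep the three starting policies.

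In a block Brown iteration, equation $i$ is linearised at a point $z$ determined by the old policy $\pi$, a set $S$ not containing $i$, and the new pieces on $S$. There are finitely many such data, and each $z$ depends affinely on $\eta$. Of two distinct pieces of $f_i$, one differs from $\pi(i)$, and its constant does not affect $z$. A tie between them at $z$ therefore confines $\eta$ to a hyperplane.

Choose $\eta$ outside all these hyperplanes. Take it so small that all strict inequalities between pieces at these points, and those between errors that follow from (3.6), persist. Every run for the perturbed system then follows the policies of some run for $F$. Also $\pi^*$ still yields the solution. Hence the iteration bounds hold for the perturbed system.

Each perturbed $f_i$ is affine near all of the finitely many points where it can be linearised. Convolve it with a smooth, even, nonnegative kernel of integral one and sufficiently small support. This leaves it unchanged near those points. It also preserves convexity, the signs of the off-diagonal derivatives and the positivity of the row sums. Small difference quotients at those points equal the derivatives, which gives the last assertion.

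## 6 Final Remarks

With the M-matrix hypotheses, convexity is enough for the monotone convergence of both methods, but not for comparing their speeds. The function in Corollary 5.2 satisfies the hypotheses of the monotone Brown theorem for upper iterates, and the iteration counts of the two methods differ exponentially in either direction. The analogy with Gauss-Seidel and Jacobi iterations therefore depends on the isotonicity of $F'$. Without it, a tangent taken nearer to the solution can be a worse tangent, as Lemma 3.4 shows.

The systems are dense and badly scaled, and their discount factors are exponentially close to 1. The last feature is unavoidable, since a Brown or Newton iteration gains at least as much as one step of value iteration. The results concern exact arithmetic and the global phase of the iterations. They do not affect local quadratic convergence, or the comparison theorems for isotone Jacobians.

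Damped steps and non-greedy choices of pieces are not covered. Neither are exact block solutions computed while the remaining unknowns are held fixed. It would also be interesting to know how few pieces per equation suffice in Theorem 4.4.
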